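\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Nr}{\mathcal{N}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\MGVI}{\mathrm{MGVI}(\theta,F)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Optimal Predictor-Corrector Algorithms with the Transpose\\ for Affine Monotone Generalized Variational Inequality}
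\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the monotone generalized variational inequality (MGVI) with an affine operator $F(x)=Mx+q$. One of the PGA-based Predictor-Corrector algorithms of You \cite{You} multiplies by $M^T$, and the others only evaluate $F$. We determine how much the transpose can gain when the numerical range of $M$ lies in a given convex set $W$. The optimal linear rate with the transpose equals the classical rate of the worst ellipse contained in $W$. It is attained by a Predictor-Corrector algorithm with complex relaxation factors, which uses one value of $F$, one product with $M^T$ and one proximity operator per iteration. At every iteration its error bound is within a factor $2$ of the best possible for deterministic methods. Unless $W$ is an ellipse, no deterministic transpose-free method reaches this rate. For angle-bounded matrices of any angle $\varphi<\pi/2$, the algorithm has an $O(N^{-2})$ gap, whereas such methods cannot improve on $N^{-2+2\varphi/\pi}$.
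\end{abstract}

\section{Introduction}\label{sec:1}
Given a closed proper convex function $\theta:\R^n\to(-\infty,\infty]$ and a monotone affine map $F(x)=Mx+q$, the problem $\MGVI$ asks for a point $x^*\in\dom\theta$ with
\[
\theta(x)-\theta(x^*)+(x-x^*)^TF(x^*)\ge 0\qquad\text{for all }x\in\R^n .
\]
The real matrix $M$ need not be symmetric or normal. We describe it through its numerical range $\Nr(M)=\{w^HMw: w\in\C^n,\ \|w\|=1\}$ and a known set $W\subset\C$.

\begin{assumption}\label{as:1}
\begin{enumerate}
\item[(a)] The set $W$ is compact, convex, symmetric about the real axis and not a single point, and $\Nr(M)\subseteq W$.
\item[(b)] Every $z\in W$ has $\re z>0$.
\end{enumerate}
\end{assumption}
Part (b) makes $F$ strongly monotone, so $x^*$ exists and is unique. We allow $\re z\ge0$ in Theorem \ref{th:conv}(b) and in Section \ref{sec:62}.

Building on the extragradient method \cite{Kor} and on the projection and contraction methods of He \cite{He94,He97}, You \cite{You} gave five algorithms with the predictor $\tilde x^k=\Prox_{\beta\theta}(x^k-\beta F(x^k))$. For affine $F$, the correctors of $\mathrm{PGA}_{a_1}$ and $\mathrm{PGA}_{b_1}$ use the directions
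\[
(I+\beta M^T)(x^k-\tilde x^k)\qquad\text{and}\qquad (I-\beta M)(x^k-\tilde x^k),
\]
respectively. The second is computed from values of $F$, while the first needs the transpose. In the two experiments of \cite{You} the matrix is symmetric or skew-symmetric, so the transpose carries no new information there. This suggests a question. How fast can a method be if it has the resources of $\mathrm{PGA}_{a_1}$, and for which sets $W$ does it beat every method that only evaluates $F$?

The benchmark without the transpose is classical. For linear systems, that is for $\theta=0$, the best convergence factor of polynomial methods is a number $\rho_0(W)$ given by the conformal map onto the exterior of $W$ \cite{ENV,Eie,Bec}. This theory was applied to games in \cite{Azi}, and non-asymptotic bounds for eigenvalues in a prescribed region are studied in \cite{CEMMU}. With the transpose, the symmetric part $S$ and the skew-symmetric part $K$ of $M$ can be applied separately. The method of Chen, Lan and Ouyang \cite{CLO} then gives a gap of order $\|S\|/N^2+\|K\|/N$ on bounded sets; see \cite{CW} for strongly monotone equations. These bounds show no acceleration when $\|K\|$ is comparable to $\|S\|$. The Hermitian part has also been used to solve systems with normal matrices \cite{Huh}. Finally, Derezi\'nski, Epperly and Meyer \cite{DEM} proved that the transpose is indispensable for general linear systems; see also \cite{HHT}. For monotone matrices, transpose-free methods already have dimension-free rates, so the question is by how much these rates can be improved.

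We answer it for every $W$. Let $E(a,b,h)$ be the filled ellipse with real diameter $[a,b]$ and vertical semi-axis $h$, where $0<a\le b$ and $h\ge0$. Segments count as ellipses. Put
\begin{equation}\label{eq:nu}
\nu(W)=\max_{E(a,b,h)\subseteq W}\frac{h+\sqrt{h^2+ab}}{a},\qquad \rho(W)=\frac{\nu(W)-1}{\nu(W)+1}.
\end{equation}
Our main result, Theorem \ref{th:main}, says that after $N$ rounds of calls to $F$ and $M^T$, the smallest relative error that a deterministic method can guarantee lies between $\rho(W)^N$ and $2\rho(W)^N$. We deduce that $\rho(W)<\rho_0(W)$ exactly when $W$ is not an ellipse. For instance, suppose that $\mu I\preceq S\preceq LI$ and that $\Nr(M)$ lies in the sector $|\arg z|\le\varphi<\pi/2$. With $\kappa=L/\mu$ large, the number of rounds per digit of accuracy is of order
\[
\sqrt{\kappa\,\frac{1+\sin\varphi}{1-\sin\varphi}}\quad\text{with }M^T,\qquad\text{and at least}\quad \kappa^{\pi/(2\pi-2\varphi)}\quad\text{without it}.
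\]
Thus the transpose restores the square root law of the symmetric case at every fixed angle.

Several ingredients come from earlier work. Our step sizes are built from the coefficients of the Chebyshev semi-iteration \cite{GV}. Our decomposition of $M$ extends the barycentric decomposition behind Mirman's dilation theorem for triangles \cite{Mir}. Complex momentum parameters were used for games in \cite{Lor}. That a proximal term need not spoil an optimal rate was shown for smooth strongly convex minimization in \cite{UTDT}. The lower bounds use the resisting oracle of Nemirovsky \cite{Nem} and a nonsymmetric form of the tridiagonal example of Nesterov \cite{Nes}. Our contributions are the algorithm for nonsymmetric $M$ and a duality between its parameters and the ellipses inside $W$, which makes the two bounds meet.

Section \ref{sec:2} fixes the notation and the oracle model. The algorithm is analysed in Section \ref{sec:3} and proved optimal in Section \ref{sec:4}. Section \ref{sec:5} compares the two oracles, and Section \ref{sec:6} gives explicit parameters for angle-bounded matrices.

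\section{Notations and preliminaries}\label{sec:2}
We write $S=(M+M^T)/2$ and $K=(M-M^T)/2$. Real parts, imaginary parts and conjugates of vectors and matrices are taken entrywise, and $w^H=\bar w^T$. For a Hermitian matrix $P\succeq0$ we put $\|w\|_P^2=w^HPw$. For $0\le\lambda_-<\lambda_+$,
\[
D[\lambda_-,\lambda_+]=\{z\in\C:(\re z-\lambda_-)(\re z-\lambda_+)+(\im z)^2\le0\}
\]
is the disc with diameter $[\lambda_-,\lambda_+]$. Recall that $\tilde x=\Prox_{\beta\theta}(u)$ means $u-\tilde x\in\beta\,\partial\theta(\tilde x)$, and that $x^*$ solves $\MGVI$ exactly when $-F(x^*)\in\partial\theta(x^*)$. We use two descriptions of an ellipse:
\begin{align}
E(a,b,h)&=\Big\{\tfrac{a+b}{2}-\tfrac{b-a}{2}\re\zeta-ih\im\zeta:\ |\zeta|\le1\Big\}\label{eq:ell1}\\
&=\operatorname{conv}\{a\cos^2\omega+b\sin^2\omega+2ih\sin\omega\cos\omega:\ \omega\in\R\}.\label{eq:ell2}
\end{align}
The maximum in \eqref{eq:nu} is attained by compactness. It exceeds $1$, because $W$ contains a nontrivial real segment or a nontrivial segment $[z,\bar z]$.

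Let $\Psi_W$ map the open unit disc conformally onto $(\C\cup\{\infty\})\setminus W$, with $\Psi_W(0)=\infty$. Since $\partial W$ is locally connected, $\Psi_W$ extends continuously to the unit circle \cite[Theorem 2.1]{Pom}, where its values lie in $W$. Define $\rho_0(W)\in(0,1)$ and $\nu_0(W)>1$ by
\[
\rho_0(W)=|\Psi_W^{-1}(0)|=\frac{\nu_0(W)-1}{\nu_0(W)+1}.
\]
The following facts are standard.

\begin{lemma}\label{lem:conf}
\begin{enumerate}
\item[(a)] If $W'\subseteq W$ are two sets as in Assumption \ref{as:1}, then $\nu_0(W')\le\nu_0(W)$, with equality only if $W'=W$.
\item[(b)] If $E=E(a,b,h)$ is not a point, then $\nu_0(E)=(h+\sqrt{h^2+ab})/a$, and $\rho_0(E)$ is a zero of
\begin{equation}\label{eq:jouk}
\Psi_E(v)=\frac{a+b}{2}-\frac{b-a}{4}\Big(\frac1v+v\Big)-\frac h2\Big(\frac1v-v\Big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Schwarz lemma for $\Psi_{W'}^{-1}\circ\Psi_W$. The function \eqref{eq:jouk} is the Joukowski map of the unit disc onto the exterior of $E$. At $v=(t-1)/(t+1)$ it equals $(at^2-2ht-b)/(t^2-1)$, which gives (b).
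\end{proof}

\begin{definition}[Methods]\label{def:method}
Fix an integer $p\ge1$. A \emph{two-sided method} is a deterministic procedure, defined in every dimension $n$, which is given $W$, $\theta$ and $x^0$. In each round it requests at most $p$ values of $F$ and at most $p$ products with $M^T$. The arguments may depend in any way on the answers of earlier rounds. After $N\ge1$ rounds it returns a point $\hat x$. The method is \emph{transpose-free} if it requests no product with $M^T$. We put
\[
\mathcal E_N(W)=\inf_{\text{two-sided methods}}\ \sup\ \frac{\|\hat x-x^*\|}{\|x^0-x^*\|},
\]
where the supremum is over all $n,\theta,M,q$ and $x^0\ne x^*$ with $\Nr(M)\subseteq W$. The same quantity for transpose-free methods is denoted by $\mathcal E^0_N(W)$.
\end{definition}
Operations on $\theta$ are free in this model. None of our bounds depends on $p$.

\section{A Transposed Predictor-Corrector Algorithm for $\MGVI$}\label{sec:3}
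The idea is to write $M$ as a complex combination of positive semi-definite matrices that can be applied through $M$ and $M^T$. Each of these matrices then receives its own corrector. The combination is obtained from a system of barycentric coordinates on $W$.

\begin{definition}[Frame]
A \emph{frame} of $W$ in $D[\lambda_-,\lambda_+]$ consists of points $z_1,\dots,z_J$ of this disc and real affine functions $\ell_j(z)=\alpha_j+u_j\re z+v_j\im z$ such that, for all $z\in W$,
\begin{equation}\label{eq:frame}
\ell_j(z)\ge0,\qquad \frac12\sum_{j=1}^J\big(\ell_j(z)+\ell_j(\bar z)\big)=1,\qquad \frac12\sum_{j=1}^J\big(z_j\ell_j(z)+\bar z_j\ell_j(\bar z)\big)=z .
\end{equation}
\end{definition}
By \eqref{eq:frame}, each point of $W$ is a convex combination of the $z_j$ and $\bar z_j$. In particular $W\subseteq D[\lambda_-,\lambda_+]$. Given a frame, we set
\[
P_j=\alpha_jI+u_jS-iv_jK
\]
and, for $k\ge0$,
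\[
(A_k,B_k)=
\begin{cases}
\big(\cosh k\tau,\ \sinh(k\tau)/\sqrt{\lambda_-\lambda_+}\big),\ \text{ where }\tanh\frac\tau2=\sqrt{\lambda_-/\lambda_+},&\text{if }\lambda_->0,\\[2pt]
(1,\ 2k/\lambda_+),&\text{if }\lambda_-=0.
\end{cases}
\]
Algorithm \ref{alg:TPC} is the transposed Predictor-Corrector algorithm, or TPC for short.

\begin{algorithm}[ht]
\caption{TPC for $\MGVI$}\label{alg:TPC}
\KwIn{$x^0\in\R^n$ and a frame of $W$. Put $y_j^0=x^0\in\C^n$ for $j=1,\dots,J$.}
\For{$k=1,2,\dots$}{
\textbf{Predictor:} $\beta_k=B_k/A_k$ and $\displaystyle\tilde x^k=\Prox_{\beta_k\theta}\Big(\sum_{j}\re\big[(1-\beta_kz_j)P_jy_j^{k-1}\big]-\beta_kq\Big)$\;
\textbf{Corrector:} $\displaystyle y_j^k=y_j^{k-1}-\frac{2}{1+\beta_kz_j}\,(y_j^{k-1}-\tilde x^k)$ for $j=1,\dots,J$\;
}
\end{algorithm}

\begin{remark}\label{rem:cost}
Let $w_j=(1-\beta_kz_j)y_j^{k-1}$, $u=\sum_ju_j\re w_j$ and $v=\sum_jv_j\im w_j$. The argument of the proximity operator equals
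\[
\sum_j\alpha_j\re w_j+Su+Kv-\beta_kq=\sum_j\alpha_j\re w_j-\beta_kF\Big(-\frac{u+v}{2\beta_k}\Big)+M^T\,\frac{u-v}{2}.
\]
An iteration therefore needs one value of $F$, one product with $M^T$ and one proximity operator, all at real vectors. These are the same calls as in $\mathrm{PGA}_{a_1}$. The first two can be made in parallel, so an iteration is one round in the sense of Definition \ref{def:method}.
\end{remark}

The analysis rests on three propositions.

\begin{proposition}\label{pr:P}
The matrices $P_j$ are Hermitian and positive semi-definite, and
\begin{equation}\label{eq:P}
\sum_j\re P_j=I,\qquad\sum_j\re(z_jP_j)=M .
\end{equation}
\end{proposition}
\begin{proof}
Both $S$ and $iK$ are Hermitian. Let $w\in\C^n$ be a unit vector and $z=w^HMw\in W$. Then $w^HSw=\re z$ and $w^HKw=i\im z$. Hence $w^HP_jw=\ell_j(z)\ge0$ and $w^H\bar P_jw=\ell_j(\bar z)$. By \eqref{eq:frame}, the two sides of each identity in \eqref{eq:P} have the same quadratic form on $\C^n$, so they are equal.
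\end{proof}

\begin{proposition}\label{pr:cheb}
For $k\ge1$ and $z\in D[\lambda_-,\lambda_+]$, we have $|B_kz-A_k|\le|B_{k-1}z+A_{k-1}|$.
\end{proposition}
\begin{proof}
We first check equality at the endpoints. If $\lambda_->0$, then $B_k\lambda_-=\sinh(k\tau)\tanh\frac\tau2$ and $B_k\lambda_+=\sinh(k\tau)\coth\frac\tau2$. By the addition formulas, both sides equal $\cosh((k-\frac12)\tau)/\cosh\frac\tau2$ at $z=\lambda_-$, and both equal $\sinh((k-\frac12)\tau)/\sinh\frac\tau2$ at $z=\lambda_+$. If $\lambda_-=0$, the common values are $1$ and $2k-1$. Consequently
\[
|B_kz-A_k|^2-|B_{k-1}z+A_{k-1}|^2=(B_k^2-B_{k-1}^2)\big[(\re z-\lambda_-)(\re z-\lambda_+)+(\im z)^2\big].
\]
This is nonpositive on the disc, since $B_k>B_{k-1}\ge0$.
\end{proof}

The third proposition is the contraction property. For $x\in\R^n$ let
\[
V_k(x)=\sum_j|A_k+B_kz_j|^2\,\|y_j^k-x\|_{P_j}^2 .
\]
By \eqref{eq:P}, $\sum_j\|e\|_{P_j}^2=\|e\|^2$ for every real vector $e$. In particular $V_0(x)=\|x^0-x\|^2$.

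\begin{proposition}\label{pr:key}
Let $k\ge1$, and let $g^k\in\partial\theta(\tilde x^k)$ be the subgradient produced by the predictor. For every $x\in\R^n$, the number $G_k(x)=(\tilde x^k-x)^T(g^k+F(x))$ satisfies
\begin{align}
V_k(x)+4A_kB_kG_k(x)&\le V_{k-1}(x),\label{eq:key1}\\
A_k\|\tilde x^k-x\|^2+B_kG_k(x)&\le\|\tilde x^k-x\|\sqrt{V_{k-1}(x)}.\label{eq:key2}
\end{align}
\end{proposition}
\begin{proof}
Put $e=\tilde x^k-x$ and $r_j=(B_kz_j-A_k)(y_j^{k-1}-x)$. Proposition \ref{pr:cheb} gives
\begin{equation}\label{eq:r}
\sum_j\|r_j\|_{P_j}^2\le V_{k-1}(x).
\end{equation}
The predictor and \eqref{eq:P} give, respectively,
\begin{align*}
\tilde x^k+\beta_kg^k&=\sum_j\re[(1-\beta_kz_j)P_jy_j^{k-1}]-\beta_kq,\\
x-\beta_kF(x)&=\sum_j\re[(1-\beta_kz_j)P_jx]-\beta_kq .
\end{align*}
We subtract these equations and take the inner product with $A_ke$ to get
\begin{equation}\label{eq:pred}
A_k\|e\|^2+B_kG_k(x)=-\sum_j\re(e^TP_jr_j).
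\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:r}, the right side is at most $\|e\|\sqrt{V_{k-1}(x)}$. This proves \eqref{eq:key2}.

The corrector can be written as $(A_k+B_kz_j)(y_j^k-x)=r_j+2A_ke$. Together with \eqref{eq:pred}, this yields
\[
V_k(x)=\sum_j\|r_j\|_{P_j}^2+4A_k\sum_j\re(e^TP_jr_j)+4A_k^2\|e\|^2=\sum_j\|r_j\|_{P_j}^2-4A_kB_kG_k(x).
\]
Now \eqref{eq:key1} follows from \eqref{eq:r}.
\end{proof}

\begin{theorem}[Convergence of TPC for $\MGVI$]\label{th:conv}
Let TPC use a frame of $W$ in $D[\lambda_-,\lambda_+]$, and let $N\ge1$.
\begin{enumerate}
\item[(a)] If $\lambda_->0$, then
\[
\|\tilde x^N-x^*\|\le\frac{2\rho^N}{1+\rho^{2N}}\|x^0-x^*\|,\qquad\text{where }\rho=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}} .
\]
\item[(b)] If $\lambda_-=0$, then $\hat x^N=\frac{2}{N(N+1)}\sum_{k=1}^Nk\tilde x^k$ satisfies, for every $x\in\dom\theta$,
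\[
\theta(\hat x^N)-\theta(x)+(\hat x^N-x)^TF(x)\le\frac{\lambda_+\|x^0-x\|^2}{4N(N+1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Since $-F(x^*)\in\partial\theta(x^*)$ and $\partial\theta$ is monotone, $G_k(x^*)\ge0$ for all $k$. By \eqref{eq:key1}, $V_{N-1}(x^*)\le\|x^0-x^*\|^2$. Then \eqref{eq:key2} gives $\|\tilde x^N-x^*\|\le\|x^0-x^*\|/\cosh N\tau$, and $e^{-\tau}=\rho$.

(b) The subgradient inequality gives $G_k(x)\ge\theta(\tilde x^k)-\theta(x)+(\tilde x^k-x)^TF(x)$. Summing \eqref{eq:key1} gives $\sum_{k=1}^N(8k/\lambda_+)G_k(x)\le\|x^0-x\|^2$. The weights add up to $4N(N+1)/\lambda_+$, and the claim follows from the convexity of $\theta$.
\end{proof}

\begin{remark}
The matrices $P_j$ were not assumed to commute. Also, part (a) uses only the monotonicity of $\partial\theta$. It remains true if $\partial\theta$ is replaced by a maximal monotone operator and the proximity operator by its resolvent.
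\end{remark}

\section{The Optimal Rate for $\MGVI$}\label{sec:4}
By Theorem \ref{th:conv}, we want a frame whose ratio $\lambda_+/\lambda_-$ is small. We first show that the ellipses inside $W$ are the only obstacle to finding one. We then show that these ellipses limit every two-sided method.

\subsection{Frames based on Helly's theorem}

\begin{proposition}[Existence of an optimal frame]\label{pr:dual}
Every set $W$ as in Assumption \ref{as:1} has a frame with $J=3$ in a disc $D[\lambda_-,\lambda_+]$ such that $\lambda_->0$ and $\lambda_+/\lambda_-=\nu(W)^2$.
\end{proposition}
\begin{proof}
Fix $t>\nu(W)$. For $(a,b)\in\R^2$ consider the curve
\[
\Gamma_{a,b}(\omega)=a\cos^2\omega+b\sin^2\omega+i(at-b/t)\sin\omega\cos\omega,\qquad\omega\in\R,
\]
which depends linearly on $(a,b)$.

\emph{Step 1: none of these curves lies in $W$.} Suppose that $\Gamma_{a,b}$ does. Then $a,b\in W$, so $a,b>0$. Put $h=(at-b/t)/2$. By \eqref{eq:ell2}, $W$ contains $E(\min\{a,b\},\max\{a,b\},|h|)$. Since $t$ is the positive root of $at^2-2ht-b=0$,
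\[
t=\frac{h+\sqrt{h^2+ab}}{a}\le\frac{|h|+\sqrt{h^2+ab}}{\min\{a,b\}}\le\nu(W),
\]
which is a contradiction.

\emph{Step 2: a certificate with three terms.} For each $\omega\in\R$ and each real affine function $f$ that is nonnegative on $W$, consider the linear inequality $f(\Gamma_{a,b}(\omega))\ge0$ in the unknowns $(a,b)$. As $W$ is closed and convex, Step 1 shows that this system has no solution. Four of the inequalities, taken at $\omega=0$ and $\omega=\pi/2$, confine $(a,b)$ to a compact set. Hence a finite subsystem has no solution. By Helly's theorem in the plane, some three of its inequalities have no solution. By the Farkas lemma, a nonnegative combination of their left sides is identically $-1$.

After absorbing the multipliers, we have angles $\omega_j$ and functions $f_j(z)=\alpha'_j+u'_j\re z+v'_j\im z$, nonnegative on $W$, such that
\[
\sum_{j=1}^3f_j(\Gamma_{a,b}(\omega_j))=-1\qquad\text{for all }(a,b)\in\R^2 .
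\]
Write $c_j=\cos\omega_j$, $s_j=\sin\omega_j$, $U=\sum_ju'_j$ and $X=\sum_jv'_js_jc_j$. Comparing the constant terms and the coefficients of $a$ and $b$, we find
\begin{equation}\label{eq:farkas}
\sum_j\alpha'_j=-1,\qquad\sum_ju'_jc_j^2=-tX,\qquad\sum_ju'_js_j^2=X/t .
\end{equation}
In particular $t^2U=-t(t^2-1)X$. Fix a real point $m\in W$. Then $m>0$ and $0\le\sum_jf_j(m)=Um-1$, so $U>0$.

\emph{Step 3: the certificate gives a frame.} Put
\[
d_j=c_j^2+t^2s_j^2>0,\qquad\zeta_j=\frac{t^2-it(t^2-1)s_jc_j}{d_j}.
\]
The point $\zeta_j$ lies on the boundary of $D[1,t^2]$, because
\[
(\re\zeta_j-1)(t^2-\re\zeta_j)=\frac{(t^2-1)c_j^2\cdot t^2(t^2-1)s_j^2}{d_j^2}=(\im\zeta_j)^2 .
\]
By \eqref{eq:farkas}, $\sum_jd_ju'_j=0$. With $\delta=\sum_jd_j\alpha'_j$, we obtain for all $z\in\C$
\begin{align}
\frac12\sum_jd_j\big(f_j(z)+f_j(\bar z)\big)&=\delta,\label{eq:d1}\\
\frac12\sum_jd_j\big(\zeta_jf_j(z)+\bar\zeta_jf_j(\bar z)\big)&=t^2(U\re z-1)-it(t^2-1)X\im z=t^2(Uz-1).\label{eq:d2}
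\end{align}
Taking $z\in W$ in \eqref{eq:d1} shows that $\delta\ge0$. If $\delta=0$, then every $f_j$ vanishes on $W$, and \eqref{eq:d2} forces $W=\{1/U\}$. This is excluded, so $\delta>0$. Define
\[
\ell_j=\frac{d_jf_j}{\delta},\qquad z_j=\frac{1+\delta\zeta_j/t^2}{U},\qquad\lambda_-=\frac{1+\delta/t^2}{U},\qquad\lambda_+=\frac{1+\delta}{U}.
\]
Then \eqref{eq:d1} and \eqref{eq:d2} give \eqref{eq:frame}. Moreover $z_j\in D[\lambda_-,\lambda_+]$ and $1<\lambda_+/\lambda_-<t^2$.

\emph{Step 4: the limit $t\downarrow\nu(W)$.} The restrictions of the $\ell_j$ to $W$ take values in $[0,2]$ and belong to a fixed finite-dimensional space. Since $\lambda_-\le m\le\lambda_+$, both endpoints lie in $[m/t^2,mt^2]$, and so the $z_j$ are bounded too. Along a subsequence all these data converge, and \eqref{eq:frame} passes to the limit. The limit has $\lambda_->0$ and $\lambda_+/\lambda_-\le\nu(W)^2$. Increasing $\lambda_+$ if necessary only enlarges the disc and gives equality.
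\end{proof}

\begin{remark}
The frame depends only on the planar set $W$, and not on $n$, $M$, $q$ or $\theta$. With this frame, the state of TPC consists of three complex vectors.
\end{remark}

\subsection{Lower bounds based on a resisting oracle}
The next lemma adapts the argument of \cite{Nem} to our two oracles.

\begin{lemma}\label{lem:resist}
Let $T\in\R^{d\times d}$ satisfy $\Nr(T)\subseteq W$, and let $0\ne w\in\R^d$. Let $\{0\}=\mathcal U_0\subseteq\dots\subseteq\mathcal U_N$ be subspaces of $\R^d$ with $Tw\in\mathcal U_1$ and $T\mathcal U_k\subseteq\mathcal U_{k+1}$ for $k<N$. Then
\[
\mathcal E^0_N(W)\ge\dist(w,\mathcal U_N)/\|w\| .
\]
If also $T^T\mathcal U_k\subseteq\mathcal U_{k+1}$ for $k<N$, the same bound holds for $\mathcal E_N(W)$.
\end{lemma}
\begin{proof}
Let $r=2pN+1$ and $n=d+r$, and fix a real $m\in W$. Put $\mathbf T=\operatorname{diag}(T,mI_r)$, $\mathbf w=(w,0)$ and $Y_{k,l}=\mathcal U_k\times\R^l\times\{0\}^{r-l}$. We run a given method with $\theta=0$ and $x^0=0$, and construct a linear isometry $Q$ into $\R^n$ along the way. When $k$ rounds have been answered and $l$ vectors have been submitted, $Q$ is defined on $Y_{k,l}$.

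When a further vector $u$ is submitted, we extend $Q$ to $Y_{k,l+1}$ so that its range contains $u$. To do so, we send the new coordinate vector to the normalized component of $u$ orthogonal to the current range. If this component is zero, we use any unit vector orthogonal to that range. When all vectors of round $k+1$ have been submitted, bringing their total to $l$, we extend $Q$ isometrically to $Y_{k+1,l}$ and answer
\[
F(u)=Q(\mathbf TQ^{-1}u-\mathbf T\mathbf w),\qquad M^Tu=Q\mathbf T^TQ^{-1}u .
\]
The hypotheses ensure that $Q$ is applied only to vectors of $Y_{k+1,l}$.

We treat the output $\hat x$ as one last submission, so that $Q^{-1}\hat x\in Y_{N,r}$, and then extend $Q$ to an orthogonal matrix. All answers agree with the instance $M=Q\mathbf TQ^T$, $q=-Q\mathbf T\mathbf w$. Its numerical range lies in $W$ by convexity, and its solution is $x^*=Q\mathbf w$. Finally $\|x^0-x^*\|=\|w\|$ and $\|\hat x-x^*\|=\|Q^{-1}\hat x-\mathbf w\|\ge\dist(w,\mathcal U_N)$.
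\end{proof}

\begin{theorem}[Optimal rate with the transpose]\label{th:main}
Under Assumption \ref{as:1}, for every $N\ge1$,
\[
\rho(W)^N\le\mathcal E_N(W)\le\frac{2\rho(W)^N}{1+\rho(W)^{2N}} .
\]
The upper bound is guaranteed by TPC, and the lower bound holds already for $\theta=0$.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition \ref{pr:dual}, Theorem \ref{th:conv}(a) and Remark \ref{rem:cost}.

For the lower bound, let $E=E(a,b,h)$ attain the maximum in \eqref{eq:nu}, and write $\rho=\rho(W)$. Lemma \ref{lem:conf}(b) gives $\Psi_E(\rho)=0$. For $d>N$, let $e_1,\dots,e_d$ be the standard basis of $\R^d$ and let $Z$ be the shift with $Ze_l=e_{l+1}$ and $Ze_d=0$. Put
\[
T=\frac{a+b}{2}I-\frac{b-a}{4}(Z+Z^T)-\frac h2(Z-Z^T),\qquad\mathcal U_k=\operatorname{span}\{e_1,\dots,e_k\}.
\]
Since $\|Z\|\le1$, \eqref{eq:ell1} shows that $\Nr(T)\subseteq E$. In particular $\|T^{-1}\|\le1/a$. Both $T$ and $T^T$ map $\mathcal U_k$ into $\mathcal U_{k+1}$.

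Let $w'=(\rho,\rho^2,\dots,\rho^d)^T$. For $1<l<d$ we have $(Tw')_l=\rho^l\Psi_E(\rho)=0$. The last entry is $(Tw')_d=c\rho^{d+1}$, where $c=(b-a)/4-h/2$. Hence $w=w'-c\rho^{d+1}T^{-1}e_d$ satisfies $Tw\in\mathcal U_1$. As $d\to\infty$, we have $\|w-w'\|\to0$, and therefore
\[
\frac{\dist(w,\mathcal U_N)^2}{\|w\|^2}\longrightarrow\frac{\sum_{l>N}\rho^{2l}}{\sum_{l\ge1}\rho^{2l}}=\rho^{2N}.
\]
Lemma \ref{lem:resist} completes the proof.
\end{proof}

\section{A Discussion about the Transpose}\label{sec:5}
We now compare TPC with transpose-free methods, such as GEM and $\mathrm{PGA}_{b_1}$ of \cite{You}. The following bound is classical for polynomial methods \cite{ENV}. We include a proof to cover all methods of Definition \ref{def:method}.

\begin{proposition}\label{pr:free}
Under Assumption \ref{as:1}, $\mathcal E^0_N(W)\ge\rho_0(W)^N$ for every $N\ge1$, already for $\theta=0$.
\end{proposition}
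\begin{proof}
Let $v_0=\Psi_W^{-1}(0)$, and let $\sigma$ be the image under $\Psi_W$ of the Poisson measure of $v_0$ on the unit circle. This is a probability measure on $W$. Let $f$ be a real polynomial of degree at most $N$ with $f(0)=1$. The function $v^Nf(\Psi_W(v))$ is holomorphic in the unit disc and continuous on its closure. Its squared modulus is subharmonic, so
\[
\rho_0(W)^{2N}\le\int|f|^2\,d\sigma .
\]
The integral depends on $\sigma$ only through the moments $\int\re(z^k\bar z^l)\,d\sigma$ with $0\le k,l\le N$. By Carath\'eodory's theorem on convex hulls, some probability measure with finitely many atoms $\xi_l\in W$, of masses $\sigma_l$, has the same moments. Put
\[
T=\bigoplus_l\begin{pmatrix}\re\xi_l&-\im\xi_l\\ \im\xi_l&\re\xi_l\end{pmatrix},\qquad w=\bigoplus_l\begin{pmatrix}\sqrt{\sigma_l}\\0\end{pmatrix},\qquad\mathcal U_k=\operatorname{span}\{Tw,\dots,T^kw\}.
\]
The matrix $T$ is normal with eigenvalues in $W$, so $\Nr(T)\subseteq W$. Moreover $\|w\|=1$ and
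\[
\dist(w,\mathcal U_N)^2=\min_f\|f(T)w\|^2=\min_f\sum_l\sigma_l|f(\xi_l)|^2\ge\rho_0(W)^{2N}.
\]
The claim follows from Lemma \ref{lem:resist}.
\end{proof}

By Theorem \ref{th:main}, TPC reaches relative error $\varepsilon$ once $N\ge\frac12\nu(W)\log(2/\varepsilon)$. When $\nu_0(W)$ is large, a transpose-free method needs at least about $\frac12\nu_0(W)\log(1/\varepsilon)$ rounds. The two constants are related as follows.

\begin{theorem}[The gain from the transpose]\label{th:gain}
Under Assumption \ref{as:1},
\[
\nu(W)\le\nu_0(W)\le\nu(W)^2,
\]
and $\nu(W)=\nu_0(W)$ if and only if $W$ is an ellipse. For every other $W$, the ratio $\mathcal E_N(W)/\mathcal E^0_N(W)$ tends to zero geometrically.
\end{theorem}
\begin{proof}
Let $E\subseteq W$ attain the maximum in \eqref{eq:nu}. By Lemma \ref{lem:conf}, $\nu(W)=\nu_0(E)\le\nu_0(W)$, with equality only if $W=E$. Conversely, if $W$ is an ellipse, then it is admissible in \eqref{eq:nu}, and so $\nu(W)\ge\nu_0(W)$.

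By Proposition \ref{pr:dual}, $W$ lies in a disc $D[\lambda_-,\lambda_+]$ with $\lambda_+/\lambda_-=\nu(W)^2$. Lemma \ref{lem:conf}(b) with $h=(\lambda_+-\lambda_-)/2$ shows that this disc has $\nu_0=\lambda_+/\lambda_-$. Hence $\nu_0(W)\le\nu(W)^2$. The last statement follows from Theorem \ref{th:main} and Proposition \ref{pr:free}.
\end{proof}

Section \ref{sec:61} will show that the exponent $2$ in Theorem \ref{th:gain} cannot be lowered.

\begin{remark}
Suppose that only $\mu I\preceq S\preceq LI$ and $\|K\|\le H$ are known. Then $W$ is a rectangle, the maximum in \eqref{eq:nu} is attained at $E(\mu,L,H)$, and
\[
\nu(W)=\frac H\mu+\sqrt{\frac{H^2}{\mu^2}+\frac L\mu}.
\]
This gives the exact constant in the order $\sqrt{L/\mu}+H/\mu$ that is familiar from splitting $M$ into $S$ and $K$ \cite{CLO,CW}. A better order requires information on how $K$ is controlled by $S$, as in the next section.
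\end{remark}

\begin{remark}
The factor $\rho(W)$ also governs the decay of inverses, a subject going back to \cite{DMS}. Let $M$ be block tridiagonal with $\Nr(M)\subseteq W$. Take $\theta=0$, $x^0=0$ and $q$ supported in block $l$. Then $\tilde x^N$ vanishes in all blocks at distance at least $N$ from $l$. The error bound of TPC thus gives
\[
\|(M^{-1})_{kl}\|\le2\,\|M^{-1}\|\,\rho(W)^{|k-l|}.
\]
The matrices $T$ in the proof of Theorem \ref{th:main} show that $\rho(W)$ cannot be replaced by a smaller number.
\end{remark}

\section{Examples}\label{sec:6}
For $0\le\mu<L$ and $0<\varphi<\pi/2$, let
\[
W_\mu=\{z\in\C:\ \mu\le\re z\le L,\ \ |\im z|\le\tan\varphi\,\re z\}.
\]
The inclusion $\Nr(M)\subseteq W_\mu$ says that $\mu I\preceq S\preceq LI$ and that $M$ is angle-bounded with angle $\varphi$. If a matrix $C$ has angle $\varphi$, then so does $A^TCA$ for every real $A$, however ill-conditioned $A$ is.

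\subsection{First Example}\label{sec:61}
We begin with the strongly monotone case.

\begin{corollary}\label{cor:sector}
Let $\mu>0$ and $\kappa=L/\mu$. Then
\[
\nu(W_\mu)=\sqrt{\kappa\,\frac{1+\sin\varphi}{1-\sin\varphi}},\qquad\nu_0(W_\mu)\ge\kappa^{\pi/(2\pi-2\varphi)} .
\]
\end{corollary}
\begin{proof}
We have $a\cos^2\omega+b\sin^2\omega\ge2\sqrt{ab}\,|\sin\omega\cos\omega|$, with equality for some $\omega$. By \eqref{eq:ell2}, $E(a,b,h)\subseteq W_\mu$ therefore holds exactly when $\mu\le a\le b\le L$ and $h\le\sqrt{ab}\tan\varphi$. The maximum in \eqref{eq:nu} is then $\sqrt\kappa\,(\tan\varphi+\sec\varphi)$, which is the first claim.

Let $\Lambda$ be the closed lens bounded by the two circular arcs from $\mu$ to $L$ that make the angle $\varphi$ with the segment $[\mu,L]$. It is convex and contained in $W_\mu$. The map $\chi(z)=(\mu-z)/(L-z)$ sends its exterior onto the sector $|\arg\chi|<\pi-\varphi$, with $\chi(\infty)=1$ and $\chi(0)=1/\kappa$. With $\eta=\pi/(2\pi-2\varphi)$, we may thus take $\Psi_\Lambda^{-1}=(1-\chi^\eta)/(1+\chi^\eta)$. Hence $\nu_0(\Lambda)=\kappa^\eta$, and Lemma \ref{lem:conf}(a) applies.
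\end{proof}

For $\varphi=\pi/3$ and $\kappa=10^8$, this gives $\nu<3.8\times10^4$ and $\nu_0\ge10^6$. Letting first $\kappa\to\infty$ and then $\varphi\to\pi/2$ shows that the exponent $2$ in Theorem \ref{th:gain} is sharp.

An optimal frame can be written down explicitly. Put $s=\sin\varphi$, $c=\cos\varphi$ and $\Delta=(1+s)L-(1-s)\mu$, and take the data of Table \ref{tab:1}.

\begin{table}[ht]
\centering
\caption{An optimal frame of $W_\mu$ for $\mu>0$, with $\lambda_-=z_1$ and $\lambda_+=z_2$.}\label{tab:1}
\medskip
\begin{tabular}{ccc}
\hline
$j$&$z_j$&$\ell_j(z)$\\
\hline
1&$\mu/(1+s)$&$(1+s)(L-\re z)/\Delta$\\
2&$L/(1-s)$&$(1-s)(\re z-\mu)/\Delta$\\
3&$(L+\mu)/2+i\Delta/(2c)$&$2(s\re z+c\im z)/\Delta$\\
\hline
\end{tabular}
\end{table}

The three functions are nonnegative on $W_\mu$. With $\xi=\re z$, the identities in \eqref{eq:frame} reduce to $2c\im z_3=\Delta$ and
\[
(1+s)(L-\xi)+(1-s)(\xi-\mu)+2s\xi=\Delta,\qquad\mu(L-\xi)+L(\xi-\mu)+s(L+\mu)\xi=\Delta\xi .
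\]
The point $z_3$ lies on the boundary of $D[z_1,z_2]$, because $\re z_3-z_1=\Delta/(2+2s)$ and $z_2-\re z_3=\Delta/(2-2s)$. Finally $z_2/z_1=\nu(W_\mu)^2$.

\subsection{Second Example}\label{sec:62}
Now let $\mu=0$, so that $F$ need not be strongly monotone. We say that a method with $N$ rounds has \emph{gap constant} $C_N$ if, on every instance with $\Nr(M)\subseteq W_0$, its output satisfies
\[
\theta(\hat x)-\theta(x)+(\hat x-x)^TF(x)\le C_N\|x^0-x\|^2\qquad\text{for all }x\in\dom\theta .
\]

\begin{corollary}
\begin{enumerate}
\item[(a)] TPC, with the output $\hat x^N$ and a suitable frame, has gap constant $L/(4N(N+1)\cos^2\varphi)$.
\item[(b)] If $(2N+1)\cos\varphi>1$, every two-sided method has $C_N\ge L/(49(2N+1)^2\cos^2\varphi)$.
\item[(c)] Every transpose-free method has $C_N\ge L/(49(2N+1)^{2-2\varphi/\pi})$.
\end{enumerate}
\end{corollary}
\begin{proof}
The data
\[
z_1=0,\quad\ell_1(z)=1-\frac{\re z}{L},\qquad z_2=L(1+i\tan\varphi),\quad\ell_2(z)=\frac{\re z+\cot\varphi\,\im z}{L}
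\]
form a frame of $W_0$ in $D[0,L/\cos^2\varphi]$. So (a) follows from Theorem \ref{th:conv}(b).

For (b) take $\mu=L/((2N+1)\cos\varphi)^2$, and for (c) take $\mu=L/(2N+1)^{2-2\varphi/\pi}$. In both cases $0<\mu<L$ and $W_\mu\subseteq W_0$. Corollary \ref{cor:sector} gives $\nu(W_\mu)\ge2N+1$ in the first case and $\nu_0(W_\mu)\ge2N+1$ in the second. Note that $(N/(N+1))^N>1/3$. By Theorem \ref{th:main} or Proposition \ref{pr:free}, respectively, there is an instance with $\theta=0$, $\Nr(M)\subseteq W_\mu$ and
\[
\|\hat x-x^*\|\ge R/3,\qquad\text{where }R=\|x^0-x^*\|>0 .
\]
Let $x$ be the point of the segment $[x^*,\hat x]$ at distance $R/6$ from $x^*$. Then $\|x^0-x\|\le7R/6$. The vectors $\hat x-x$ and $x-x^*$ point in the same direction, so
\[
(\hat x-x)^TF(x)=(\hat x-x)^TM(x-x^*)\ge\mu R^2/36 .
\]
Hence $C_N\ge\mu/49$.
\end{proof}

\section{Conclusion}\label{sec:7}
For affine $\MGVI$ with numerical range in a convex set $W$, the optimal linear rate of methods that use the transpose is the rate of the worst ellipse inside $W$. TPC attains it with the same oracle calls per iteration as $\mathrm{PGA}_{a_1}$. Transpose-free methods are strictly slower whenever $W$ is not an ellipse, and for angle-bounded matrices they lose a power of the condition number. Our lower bounds concern deterministic methods in high dimension. Unlike $\mathrm{PGA}_{a_1}$, TPC needs to know $W$ in advance, and we leave open whether a self-adaptive rule can reach the same rate.

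\begin{thebibliography}{99}
\bibitem{Azi} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel: Accelerating smooth games by manipulating spectral shapes. AISTATS (2020). arXiv:2001.00602.
\bibitem{Bec} B. Beckermann: Image num\'erique, GMRES et polyn\^omes de Faber. C. R. Math. Acad. Sci. Paris 340, 855--860 (2005).
\bibitem{CEMMU} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026).
\bibitem{CW} L. Chen, J. Wei: Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv preprint (2023).
\bibitem{CLO} Y. Chen, G. Lan, Y. Ouyang: Accelerated schemes for a class of variational inequalities. Math. Program. 165, 113--149 (2017).
\bibitem{DMS} S. Demko, W. F. Moss, P. W. Smith: Decay rates for inverses of band matrices. Math. Comp. 43, 491--499 (1984).
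\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).
\bibitem{Eie} M. Eiermann: Fields of values and iterative methods. Linear Algebra Appl. 180, 167--197 (1993).
\bibitem{ENV} M. Eiermann, W. Niethammer, R. S. Varga: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. 47, 505--533 (1985).
\bibitem{GV} G. H. Golub, R. S. Varga: Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer. Math. 3, 147--168 (1961).
\bibitem{HHT} D. Halikias, M. E. Hochstenbach, A. Townsend: Transpose-free linear algebra. arXiv:2606.01335 (2026).
\bibitem{He94} B. He: A new method for a class of linear variational inequalities. Math. Program. 66, 137--144 (1994).
\bibitem{He97} B. He: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. 35, 69--76 (1997).
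\bibitem{Huh} M. Huhtanen: A Hermitian Lanczos method for normal matrices. SIAM J. Matrix Anal. Appl. 23, 1092--1108 (2002).
\bibitem{Kor} G. M. Korpelevich: An extragradient method for finding saddle points and for other problems. \`Ekonom. i Mat. Metody 12, 747--756 (1976).
\bibitem{Lor} J. Lorraine, D. Acuna, P. Vicol, D. Duvenaud: Complex momentum for optimization in games. AISTATS (2022).
\bibitem{Mir} B. A. Mirman: Numerical range and norm of a linear operator (in Russian). Trudy Sem. Funkcional. Anal. 10, 51--55 (1968).
\bibitem{Nem} A. S. Nemirovsky: Information-based complexity of linear operator equations. J. Complexity 8, 153--175 (1992).
\bibitem{Nes} Y. Nesterov: Introductory Lectures on Convex Optimization. Kluwer (2004).
\bibitem{Pom} Ch. Pommerenke: Boundary Behaviour of Conformal Maps. Springer (1992).
\bibitem{UTDT} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor: An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929 (2026).
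\bibitem{You} Y. You: PGA-based Predictor-Corrector algorithms for monotone generalized variational inequality. arXiv:2009.03548 (2020).
\end{thebibliography}

\end{document}
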